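# A Short Proof of Submodularity for Optimal Tagging

Claude

*Autonomous unpublished manuscript*

## Abstract

The tags attached to an online item determine how browsing users can get to it. Rosenfeld and Globerson modeled the choice of tags as linking $k$ states of a Markov chain to a target state, with the aim of maximizing the probability that the target is reached. Their main theorem states that this probability is monotone and submodular in the linked set, so that greedy selection is a $(1-\frac1e)$-approximation.

In this paper we prove their theorem in a few lines, under the same assumptions, for every initial state and time horizon. The probability of *missing* the target is a polynomial with non-negative coefficients in the indicators of the states that are *not* linked. Both properties can be read off this polynomial at once, with no inductive argument and no case analysis.

## 1 Introduction

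Users of music, video and bookmarking sites often find content by following tags. The owner of a new item, who is allowed only a few tags, would therefore like to pick those that bring the most visitors. Rosenfeld and Globerson [10] call this task *optimal tagging*. They model a user as a random walk, in which tagging the item opens a transition from the tag to the item. They show that maximizing the probability of a visit is NP-hard, but that the objective is monotone and submodular.

Neither property is evident. A new link takes probability away from the other transitions out of the same state, and these may themselves lead to the item. Among the walks that reach the item, some become more likely and others less likely. The proof in [10] balances the two effects through two inductions on the length of the walk.

In this paper we choose a description in which there is nothing to balance. We look at the walks that miss the item, and use variables that indicate the unselected states. Every transition such a walk can take is then an affine function of one variable, with non-negative coefficients. Sums and products keep coefficients non-negative, and the theorem follows.

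We state the problem in Sec. 3, and recall why it is NP-hard in Sec. 4. Sec. 5 contains the new proof, which uses only the definitions. In Sec. 6 we derive the greedy guarantee, along with a better guarantee for walks of bounded length. Sec. 7 returns to tags, and Sec. 8 concludes.

## 2 Related Work

The result we prove consists of Theorems 5.1 and 5.3 and Corollaries 5.2 and 5.4 of [10]. There, one induction gives monotonicity, and a second, which relies on the first, gives submodularity. Each is split into three cases according to the initial state. Olsen et al. [9] had earlier used the same scheme for adding links in the PageRank model.

When a selected state sends the walk to the target with probability one, the objective is the probability that a fixed random walk hits the selected set. Submodularity is then classical (see [7, Example 3.9]), and recent pathwise arguments of this type appear in [2, 4]. They use the fact that nothing matters after the first visit to the set. In the general problem the walk can leave a selected state, with altered transition probabilities, and return many times.

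The closest argument we know is that of Gutfraind et al. [5, Lemma 3], for intercepting a Markovian evader on selected edges. They sum over paths and write the chance of escaping along a path as a product of factors $1-d_{ij}$ over its selected edges. They then compute the marginal gain on each path and compare it for nested sets, according to where the new edge lies. This can be adapted to the present theorem by taking $d_{ij}=1-q_{ij}/\bar q_{ij}$ (in the notation of Sec. 3), grouping edges by their tail, and using walks of fixed length with repeated edges counted. Our proof shares with theirs the sum over walks and the passage to the complementary event. What we add is the change of variables in Eq. (3), after which no individual walk has to be examined, no ratio formed, and no two products compared.

That a polynomial with non-negative coefficients is supermodular on $\{0,1\}^n$ is a standard fact of pseudo-Boolean optimization [3], and we include its one-line proof. Writing an objective as a non-negative combination of coverage functions is familiar from the work of Kempe et al. [6] on influence maximization.

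## 3 Problem Formulation

We use the model of [10]. The states are $[n]=\{1,\dots,n\}$ and a target $\sigma$. Each $u\in[n]$ has two distributions over the next state. It uses $q_{u\cdot}$ if it is linked to $\sigma$, and otherwise uses $\bar q_{u\cdot}$, where $\bar q_{u\sigma}=0$. The one assumption is that linking makes no other transition more likely:

$$
q_{uv}\le \bar q_{uv}\qquad\text{for all } u,v\in[n]. \tag{1}
$$

A set $S\subseteq[n]$ of linked states defines a Markov chain $X_0,X_1,\dots$ with law $\mathbb P_S$ and transition probabilities

$$
\rho_{uv}(S)=\begin{cases} q_{uv} & u\in S,\\ \bar q_{uv} & u\notin S.\end{cases}
$$

Transitions out of $\sigma$ play no role. Other absorbing states, if there are any, belong to $[n]$. For $i\in[n]$ and $t\ge0$, let

$$
c_i^{(t)}(S)=\mathbb P_S\left[X_s=\sigma\text{ for some } s\le t \mid X_0=i\right],
\qquad
c_i(S)=\lim_{t\to\infty}c_i^{(t)}(S).
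$$

Thus $c_i(S)$ is the probability of ever reaching $\sigma$ from $i$. Given an initial distribution $\pi$ on $[n]$ and a budget $1\le k\le n$, the problem is

$$
\max_{S\subseteq[n],\ |S|\le k} f(S),\qquad f(S)=\sum_{i\in[n]}\pi_i\,c_i(S). \tag{2}
$$

For a set function $g$ and $z\notin S$, the *gain* of $z$ at $S$ is $g(S\cup\{z\})-g(S)$. The function is *non-decreasing* if all gains are non-negative. It is *submodular* if the gain of $z$ at $S$ is at least its gain at $S'$ whenever $S\subseteq S'$ and $z\notin S'$. Taking $S'$ to have one more element than $S$ gives the equivalent four-term inequality used in [10].

## 4 NP-Hardness

For completeness we recall the reduction from vertex cover given in [10]. Nothing in it is new, and later sections do not depend on it.

Take a graph on a set $V$ of $m\ge k$ vertices, none of them isolated. The states other than $\sigma$ are $V$ and a state $\varnothing$, which is absorbing whether or not it is selected. The walk starts at a uniform vertex. From a selected vertex it moves to $\sigma$. From any other vertex it moves to $\varnothing$ with probability $\frac12$, and otherwise to a uniform neighbor.

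Counting only the walks whose first step is to $\varnothing$ gives, for $|S|\le k$,

$$
1-f(S)\ \ge\ \frac{m-|S\cap V|}{2m}\ \ge\ \frac{m-k}{2m}.
$$

If $S\cap V$ is a vertex cover, all other walks reach $\sigma$ within two steps, and the first inequality is tight. If not, a walk can cross an uncovered edge and then enter $\varnothing$, and the inequality is strict. Hence the optimum equals $1-\frac{m-k}{2m}$ exactly when the graph has a vertex cover of size $k$.

## 5 Proof of Monotonicity and Submodularity

We obtain the two properties together.

**Theorem 5.1.** *For all $t\ge0$ and $i\in[n]$, the function $c_i^{(t)}$ is non-decreasing and submodular.*

*Proof.* Let $x_u=1$ if $u\notin S$, and $x_u=0$ if $u\in S$. For $u,v\in[n]$,

$$
\rho_{uv}(S)=q_{uv}+(\bar q_{uv}-q_{uv})\,x_u, \tag{3}
$$

and both coefficients are non-negative by Eq. (1). The walk misses $\sigma$ exactly when it stays in $[n]$. Substituting Eq. (3), multiplying out and using $x_u^2=x_u$, we get

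$$
1-c_i^{(t)}(S)
=\sum_{i_1,\dots,i_t\in[n]}\rho_{i\,i_1}(S)\,\rho_{i_1i_2}(S)\cdots\rho_{i_{t-1}i_t}(S)
=\sum_{T\subseteq[n]}w_T\prod_{u\in T}x_u, \tag{4}
$$

with coefficients $w_T\ge0$ that do not depend on $S$. (For $t=0$ the expression is the constant $1$.) The product over $T$ is $1$ if $T\cap S=\emptyset$, and $0$ otherwise. Therefore

$$
c_i^{(t)}(S\cup\{z\})-c_i^{(t)}(S)=\sum_{T:\ z\in T,\ T\cap S=\emptyset}w_T .
$$

This sum is non-negative, and it can only lose terms as $S$ grows. $\square$

**Corollary 5.2.** *Each $c_i$ is non-decreasing and submodular, and so is $f$.*

*Proof.* Both properties are systems of non-strict linear inequalities, so they are preserved by pointwise limits and non-negative combinations. $\square$

## 6 Optimization

The greedy algorithm starts from the empty set and adds an element of largest gain $k$ times. Nemhauser et al. [8] proved that if $g$ is non-decreasing and submodular with $g(\emptyset)=0$, then the resulting set has value at least $(1-\frac1e)\max_{|S|\le k}g(S)$. Since $\bar q_{u\sigma}=0$ for all $u$, we have $f(\emptyset)=0$, and Corollary 5.2 yields the guarantee of [10].

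**Corollary 6.1.** *The greedy algorithm is a $(1-\frac1e)$-approximation for Eq. (2).*

The algorithm evaluates $f$ at $O(nk)$ sets, and as in [10] each evaluation is a linear system. Let $U\subseteq[n]$ be the states from which $\sigma$ is reachable under $S$, let $A$ be the $U\times U$ block of $\rho(S)$, and let $b_u=\rho_{u\sigma}(S)$. Then $c_i(S)=0$ outside $U$, and $(I-A)c=b$ on $U$. From every state of $U$ the walk leaves $U$ within $n$ steps with positive probability, so $A^t\to0$ and the solution is unique.

Eq. (4) contains more than submodularity. Putting $S=\emptyset$ shows that $\sum_T w_T=1$, and hence

$$
c_i^{(t)}(S)=\sum_{T:\ T\cap S\neq\emptyset}w_T . \tag{5}
$$

So $c_i^{(t)}$ is a weighted coverage function. This allows a better ratio when users take a bounded number of steps.

**Corollary 6.2.** *For each fixed $t\ge1$, the maximum of $\sum_i\pi_i c_i^{(t)}(S)$ over $|S|\le k$ can be approximated in polynomial time within a factor of $1-(1-\frac1t)^t>1-\frac1e$.*

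*Proof.* For each $i$, multiplying out Eq. (4) produces at most $(2n)^t$ monomials, each of degree at most $t$. Averaging Eq. (5) over $\pi$ thus gives, in polynomial time, a list of sets of size at most $t$ with non-negative weights, such that the objective is the total weight of the sets meeting $S$. For any such list, the polynomial-time algorithm of Ageev and Sviridenko [1] finds $k$ elements whose value is at least $1-(1-\frac1t)^t$ times that of the best $k$ elements. By monotonicity, smaller sets are no better. $\square$

## 7 Optimal Tagging

In the tagging model of [10], the states in $[n]$ are the tags, the existing items, and an absorbing state for users who leave. The new item is $\sigma$. Only tags may be chosen, which we express by setting $q_{u\cdot}=\bar q_{u\cdot}$ for every other state $u$, so that selecting it has no effect. Eq. (1) then says that listing the new item under a tag makes no existing item more likely to be clicked from that tag. This holds, for instance, when the items under a tag are clicked in proportion to fixed popularity weights. The results of Secs. 5 and 6 apply to every such system.

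## 8 Conclusions

In this paper we gave a short proof of the theorem of Rosenfeld and Globerson. Their assumption says exactly that the transitions avoiding the target have non-negative coefficients in the indicators of the unselected states. Monotonicity and submodularity follow by multiplying out, and so does the stronger fact that the objective at each finite horizon is a coverage function. This gave a ratio better than $1-\frac1e$ for every fixed horizon. We do not know whether a better constant can be achieved when the horizon is unbounded.

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3):307–328, 2004.

[2] J. D. Allagan, K. Pereyra, and W. A. Massey. Discounted hitting domination on graphs with submodularity, complexity and exact algorithms. arXiv:2609.31535, 2026.

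[3] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[4] Z. M. Boyd, N. Fraiman, J. L. Marzuola, P. J. Mucha, and B. Osting. Targeting influence in a harmonic opinion model. arXiv:2407.00213, 2024.

[5] A. Gutfraind, A. Hagberg, and F. Pan. Optimal interdiction of unreactive Markovian evaders. arXiv:0903.0173, 2009.

[6] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[7] L. Lovász. Submodular setfunctions on sigma-algebras, version 2. arXiv:2302.04704, 2023.

[8] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

[9] M. Olsen, A. Viglas, and I. Zvedeniouk. An approximation algorithm for the link building problem. arXiv:1204.1369, 2012.

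[10] N. Rosenfeld and A. Globerson. Optimal tagging with Markov chain optimization. In *Advances in Neural Information Processing Systems*, pages 1307–1315, 2016. Theorem numbers refer to arXiv:1605.04719.
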